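\documentclass[12pt]{article}
\usepackage{amsfonts,amsmath,amsthm,amssymb}
\usepackage[paper=a4paper,top=2cm,left=2cm,right=2cm,bottom=3cm]{geometry}

\newcommand{\R}{\mathbb{R}}
\newcommand{\vx}{{\bf x}}
\newcommand{\vy}{{\bf y}}
\newcommand{\vb}{{\bf b}}
\newcommand{\BSR}{\operatorname{BSR}}
\newcommand{\spn}{\operatorname{span}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}

\newtheorem{Thm}{Theorem}[section]
\newtheorem{Def}[Thm]{Definition}
\newtheorem{Lem}[Thm]{Lemma}
\newtheorem{Cor}[Thm]{Corollary}
\newtheorem{remark}[Thm]{Remark}

\begin{document}

\title{The Maximum SOS Rank of Biquadratic Forms to Second Order}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the largest sum-of-squares (SOS) rank $\BSR(m,n)$ of an $m\times n$ SOS biquadratic form. For all $m\ge n\ge2$, we prove that
\[
\BSR(m,n)=\frac{mn}{\sqrt2}+\frac{m+n}{2\sqrt2}+O\bigl(mn^{-1/8}\log n\bigr).
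\]
In particular, $\BSR(n,n)=n(n+1)/\sqrt2+o(n)$, so both leading terms of the Barvinok--Pataki upper bound are sharp. The lower bound comes from forms with a unique positive semi-definite Gram matrix. We also show that $\BSR(n,n)$ exceeds the quadratic persistence bound, which is obtained by prescribing real zeros, by at least $(2\sqrt2-2-o(1))n$.
\end{abstract}

\section{Introduction}

Write $[m]=\{1,\dots,m\}$. An $m\times n$ {\bf biquadratic form} is a real polynomial
\[
P(\vx,\vy)=\sum_{i,k\in[m]}\ \sum_{j,l\in[n]}a_{ijkl}x_ix_ky_jy_l .
\]
It is {\bf SOS} if $P=f_1^2+\dots+f_r^2$ with real bilinear forms $f_p$, and the least such $r$ is its {\bf SOS rank}. We write $\BSR(m,n)$ for the largest SOS rank of an $m\times n$ SOS biquadratic form. In real algebraic geometry, this is the Pythagoras number of the Segre variety $\mathbb P^{m-1}\times\mathbb P^{n-1}$.

Qi, Cui and Xu \cite[Theorem 6.2]{QCX26} proved the universal bound $\BSR(m,n)\le mn-1$, and they showed that $\BSR(m,2)\ge m+1$. Our subject is the best possible universal bound.

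Much is known when $n$ is small. We have $\BSR(m,2)=m+1$ \cite{BPSV19} and $\BSR(m,3)=2m$ for $m\ge3$ \cite{BDZ26}. In \cite{XQ26}, it was shown that $\BSR(m,4)=8m/3+O(\log\log m)$. Lower bounds from Zarankiewicz numbers and their extensions were developed in \cite{CQX26,QCX26b,QY26}.

For general $m$ and $n$, the argument of Barvinok and Pataki \cite{Ba95,Pa98} gives an upper bound of about $\sqrt{m(m+1)n(n+1)/2}$; see also \cite{BSSV22}. Combining it with a dimension count, Blekherman, Dunbar and Zhou \cite[Theorem 1.3]{BDZ26} obtained
\[
\Bigl(1-\frac1{\sqrt2}\Bigr)n^2+o(n^2)\le \BSR(n,n)\le \frac{n^2}{\sqrt2}+o(n^2).
\]
They also computed lower bounds in small dimensions by prescribing real zeros. This method is due to Scheiderer \cite{Sc17}, and was developed in \cite{BSSV22} under the name quadratic persistence.

In this paper, we prove that there is an absolute constant $C$ such that, for all $m\ge n\ge 2$,
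\begin{equation}\label{e:main}
\frac{(m+\frac12)(n+\frac12)}{\sqrt2}-Cmn^{-1/8}\log n\;\le\;\BSR(m,n)\;\le\;\frac{(m+\frac12)(n+\frac12)}{\sqrt2}.
\end{equation}
The upper bound is the known one, and the lower bound is our contribution. When $m$ and $n$ are comparable, \eqref{e:main} determines both the quadratic and the linear term of $\BSR(m,n)$. Quadratic persistence cannot give this linear term (Corollary \ref{c:qp}).

In place of real zeros we use small spaces of matrices, called tiles, which we introduce in Section \ref{s:bal}. The problem becomes one of spanning a vector space with as few tiles as possible. Section \ref{s:tools} gives the tools for this, Section \ref{s:two} solves two auxiliary spanning problems, and Section \ref{s:main} proves \eqref{e:main}.

\section{Balanced Subspaces and the SOS Rank}\label{s:bal}

All vector spaces are real and finite-dimensional. Let $A=\R^m$, $B=\R^n$ and $V=A\otimes B$. Bilinear forms are the linear functionals on $V$. Define a symmetric bilinear product $V\times V\to\Lambda^2A\otimes\Lambda^2B$ by
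\[
(x\otimes y)*(x'\otimes y')=(x\wedge x')\otimes(y\wedge y').
\]
The coordinates of $v*v$ are twice the $2\times2$ minors of the matrix $v$. Comparing coefficients shows that a quadratic form on $V$ which vanishes at every $x\otimes y$ is a combination of these minors. It therefore equals $\varphi(v*v)$ for a linear functional $\varphi$. A product of subspaces means the span of the products of their elements.

\subsection{A Criterion for the SOS Rank}

\begin{Def}
A subspace $W\subseteq V$ is {\bf balanced} if it has a spanning family $(w_s)$ with $\sum_s w_s*w_s=0$.
\end{Def}

Sums of balanced subspaces are balanced. When $W$ is spanned by rank-one matrices, the next theorem is the argument of \cite{Sc17,BSSV22}.

\begin{Thm}\label{t:crit}
Suppose that $W$ is balanced and $W*V=\Lambda^2A\otimes\Lambda^2B$. Let $u_1,\dots,u_r$ be a basis of the functionals vanishing on $W$. Then $P=\sum_iu_i(\vx\otimes\vy)^2$ has a unique positive semi-definite Gram matrix, and its SOS rank is $r=mn-\dim W$.
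\end{Thm}

\begin{proof}
Let $P=\sum_{p=1}^Rf_p^2$. There is a functional $\varphi$ such that
\begin{equation}\label{e:gram}
\sum_pf_p(v)f_p(v')-\sum_iu_i(v)u_i(v')=\varphi(v*v')\qquad(v,v'\in V).
\end{equation}
Take $v=v'=w_s$ and sum over $s$. This gives $\sum_{p,s}f_p(w_s)^2=0$, so every $f_p$ vanishes on $W$. By \eqref{e:gram}, $\varphi$ vanishes on $W*V$, and hence $\varphi=0$. Thus $\sum f_p^2=\sum u_i^2$ as quadratic forms on $V$. The right side has rank $r$, so $R\ge r$.
\end{proof}

\subsection{Tiles}

From now on, $c$ is an integer larger than a suitable absolute constant. All constants in $O(\cdot)$ are absolute. Put
\[
\omega=c(c+1),\qquad q_{ij}=\delta_{ij}-2/c\quad(i,j\in[c]).
\]
The matrix $(q_{ij})$ is symmetric and orthogonal, and has no zero entry.

\begin{Def}
Let $x_i,x_i'\in A$ and $y_i,y_i'\in B$, $i\in[c]$, be arbitrary vectors. Their {\bf tile} is the span of the $\omega$ matrices
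\[
w_{ij}=x_i\otimes y_j+q_{ij}\,x'_j\otimes y'_i,\qquad
g_i=x_i\otimes y'_i+\sum_jq_{ij}\,x'_j\otimes y_j\qquad(i,j\in[c]).
\]
A {\bf patch} is the span of the $c^2$ matrices $x_i\otimes y_j$.
\end{Def}

The tile is modeled on the Choi-type matrices with positive partial transpose; see \cite{St82}. For $W\subseteq A\otimes B$, we define $W\wedge A\subseteq\Lambda^2A\otimes B$ by the rule $(x\otimes y)\wedge\xi=(x\wedge\xi)\otimes y$.

\begin{Lem}\label{l:tile}
Every tile $T$ is balanced, and its transpose is a tile in $B\otimes A$. If the $2c$ vectors $x_i,x_i'$ are independent and so are the $2c$ vectors $y_i,y_i'$, then $\dim T=\omega$ and
\[
\dim(T\wedge A)\ge\omega\dim A-2c.
\]
\end{Lem}

\begin{proof}
By orthogonality,
\[
\sum_ig_i*g_i=2\sum_{i,j}q_{ij}(x_i\wedge x_j')\otimes(y_i'\wedge y_j)=-\sum_{i,j}w_{ij}*w_{ij}.
\]
So $T$ is balanced. The $g_i$ have the same span as the matrices $\sum_iq_{ij}g_i=x_j'\otimes y_j+\sum_iq_{ij}x_i\otimes y_i'$. Hence the transpose of $T$ is the tile obtained by exchanging the letters $x$ and $y$.

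Now assume independence. Then the $w_{ij}$ and $g_i$ are clearly independent. Suppose that $\sum w_{ij}\wedge\xi_{ij}+\sum g_i\wedge\eta_i=0$ with $\xi_{ij},\eta_i\in A$, and put $\zeta_j=\sum_iq_{ij}\eta_i$. The coefficients of $y_i'$ and $y_j$ give
\[
\sum_jq_{ij}x_j'\wedge\xi_{ij}+x_i\wedge\eta_i=0,\qquad
\sum_ix_i\wedge\xi_{ij}+x_j'\wedge\zeta_j=0.
\]
The first equation forces $\xi_{ij}\in\spn(x_i,x_1',\dots,x_c')$, and the second forces $\xi_{ij}\in\spn(x_j',x_1,\dots,x_c)$. So $\xi_{ij}=\rho_{ij}x_i+\sigma_{ij}x_j'$. Substituting, we find scalars $\alpha_i,\beta_j$ with
\[
\eta_i=\alpha_ix_i+\sum_jq_{ij}\rho_{ij}x_j',\qquad \zeta_j=\beta_jx_j'+\sum_i\sigma_{ij}x_i .
\]
The relations $\zeta_j=\sum_iq_{ij}\eta_i$ and $\eta_i=\sum_jq_{ij}\zeta_j$ give $\sigma_{ij}=q_{ij}\alpha_i$ and $\rho_{ij}=\beta_j$. Thus $(\xi,\eta)$ is determined by the $2c$ numbers $\alpha_i,\beta_j$.
\end{proof}

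\begin{remark}
For a rank-one matrix, $(x\otimes y)\wedge A$ has dimension $\dim A-1$, a loss of one dimension. A tile loses at most $2/(c+1)$ dimensions per generator. This saving is what gives the correct linear term in \eqref{e:main}.
\end{remark}

\section{Spanning by Generic Tiles}\label{s:tools}

\subsection{Supplies and Layouts}

A {\bf supply} specifies a number of tiles and a number of patches, called its pieces. Its {\bf weight} counts $\omega$ for each tile and $c^2$ for each patch. A {\bf placement} of a supply in $X\otimes Y$ is a choice of the defining vectors of all its pieces in $X$ and $Y$. The pieces then span a subspace whose dimension is at most the weight. Unneeded pieces can be placed at zero. When we say that weight $s+O(t)$ suffices, we mean that every supply of the stated kind with weight at least $s+Ct$ suffices, for an absolute constant $C$.

\begin{Def}
A {\bf layout} consists of decompositions $A=\bigoplus A_k$ and $B=\bigoplus B_l$, each into one or two parts. We name it by the dimensions of the parts, as in $(a;b_1,b_2)$. Let $\bar k$ be the index other than $k$ if there are two parts, and let $\bar k=k$ otherwise. Define $\bar l$ in the same way. Supplies $\cS_{kl}$ {\bf fill} the layout if they have placements in $A_k\otimes B_l$ whose spans $W_{kl}$ satisfy
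\[
\sum_{k,l}W_{kl}*(A_{\bar k}\otimes B_{\bar l})=(A_1\wedge A_{\bar1})\otimes(B_1\wedge B_{\bar1}).
\]
The right side is the {\bf target} of the layout.
\end{Def}

With two parts, we identify $A_1\wedge A_2$ with $A_1\otimes A_2$. By Theorem \ref{t:crit} and Lemma \ref{l:tile},
\begin{equation}\label{e:goal}
\text{if tiles of total weight $s$ fill $(m;n)$, then }\BSR(m,n)\ge mn-s.
\end{equation}
By Lemma \ref{l:tile}, every statement about layouts may be transposed.

\begin{remark}\label{r:gen}
The placements of given supplies in given spaces form a vector space. Each spanning condition below says that a matrix, whose entries are polynomials on this vector space, has full row rank. If it holds for one placement, it holds for a {\bf generic} one, that is, outside a proper algebraic subset. Hence finitely many spanning conditions can be met simultaneously as soon as each is met by some placement.
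\end{remark}

\subsection{Generic Translates}

The next lemma adapts the stationarity argument of {\AA}dlandsvik \cite{Ad87}, in the form used by Blomenhofer and Casarotti \cite{BC23}. We include a proof because we need several subspaces and a reducible action. Let $G$ be a matrix group which is Zariski open in a linear space of matrices. Suppose that $G$ acts on a vector space $E$ by linear maps depending polynomially on the group element.

\begin{Lem}\label{l:trans}
Let $L_1,\dots,L_r$ be subspaces of $E$, and let $\ell=\sum\dim L_i$. Let $N_1,\dots,N_r\ge0$ be integers such that
\[
\sum_iN_i\dim\bigl((L_i+F)/F\bigr)>\dim(E/F)
\]
for every $G$-invariant subspace $F\ne E$. Then $E$ is spanned by generic translates $gL_i$, where $N_i+\ell+1$ translates are taken for each $i$.
\end{Lem}

\begin{proof}
Let $\Sigma_0\subseteq\dots\subseteq\Sigma_{\ell+1}$, where $\Sigma_k$ is a sum of $N_i+k$ generic translates of each $L_i$. The numbers $\sum_i\dim(L_i\cap\Sigma_k)$ are nondecreasing and lie between $0$ and $\ell$. So for some $k\le\ell$,
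\[
K_i:=L_i\cap\Sigma_{k+1}=L_i\cap\Sigma_k\qquad\text{for all }i.
\]
Translates of the same subspace play symmetric roles, so $K_i$ does not change when any one summand of $\Sigma_{k+1}$ is deleted. As a rational function of the group elements, $K_i$ is therefore independent of each of them. Hence it is constant.

Let $F$ be the invariant subspace generated by the $K_i$. Each $K_i$ lies in a generic $\Sigma_k$, and hence so does each fixed translate of $K_i$. Finitely many such translates span $F$, so $F\subseteq\Sigma_k$.

Consider a summand $gL_i$ of $\Sigma_k$. Replace it by a new generic translate of $L_i$, and call the resulting sum $\Sigma_k'$. Then $\Sigma_k'$ contains $F$ and all the other summands, while $gL_i\cap\Sigma_k'=gK_i\subseteq F$. Thus the summands of $\Sigma_k$ form a direct sum modulo $F$. By the hypothesis, this is possible only if $F=E$. So $\Sigma_k=E$.
\end{proof}

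We call $X\otimes Y$ a {\bf rectangle} if $\dim X>c$ and $\dim Y>c$.

\begin{Lem}\label{l:rect}
Any supply of weight $\dim(X\otimes Y)+O(c^4)$ can be placed so as to span a given rectangle $X\otimes Y$. For a sum of $R$ rectangles, the sum of their dimensions plus $O(Rc^4)$ suffices.
\end{Lem}

\begin{proof}
Taking $x_j'=0$ and $y_1'=\dots=y_c'$ turns a tile into an arbitrary product of subspaces of dimensions $c$ and $c+1$. A patch gives an arbitrary product of subspaces of dimensions $c$ and $c$. Apply Lemma \ref{l:trans} to the irreducible action of $GL(X)\times GL(Y)$, with $\ell\le2\omega$. If one kind of piece occurs at most $2\omega$ times, omit that kind. At most $2\omega+1$ pieces of each kind go uncounted, and their weight is $O(c^4)$. For the second statement, divide the supply among the rectangles.
\end{proof}

\begin{Lem}\label{l:wedge}
Let $H_0\subseteq H$ with $p=\dim H$ and $\dim(H/H_0)\ge2c$, and let $b=\dim B\ge2c$. Tiles of total weight
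\[
\frac bp\dim(\Lambda^2H/\Lambda^2H_0)+O(b/c+c^4p)
\]
can be placed in $H\otimes B$ so that, for their span $W$, the space $W\wedge H$ maps onto $E=(\Lambda^2H/\Lambda^2H_0)\otimes B$.
\end{Lem}

\begin{proof}
Write $H=H_0\oplus H_1$ with dimensions $p_0,p_1$. Then $E=E_1\oplus E_2$, where $E_1=H_1\otimes H_0\otimes B$ and $E_2=\Lambda^2H_1\otimes B$. Let $G$ be the product of $GL(B)$ and the stabilizer of $H_0$ in $GL(H)$. If $H_0=0$, then $E$ is irreducible. Otherwise $E_1$ and $E_2$ are non-isomorphic irreducible modules for $GL(H_0)\times GL(H_1)\times GL(B)$, and $E_2$ is not $G$-invariant. In both cases, the only proper invariant subspaces are $0$ and $E_1$.

Take a tile $T\subseteq H_1\otimes B$ with independent defining vectors, and let $L$ be the image of $T\wedge H$ in $E$. Then $L=(T\otimes H_0)\oplus(T\wedge H_1)$. By Lemma \ref{l:tile},
\[
\omega p-2c\le\dim L\le\omega p,\qquad \dim\bigl((L+E_1)/E_1\bigr)\ge\omega p_1-2c.
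\]
Every translate of $L$ comes from a tile in the same way. By Lemma \ref{l:trans}, it suffices to have weight
\[
\max\Bigl\{\frac{\omega\dim E}{\omega p-2c},\ \frac{\omega\dim E_2}{\omega p_1-2c}\Bigr\}+O(\omega^2p)
=\max\Bigl\{\frac{\dim E}{p},\ \frac{\dim E_2}{p_1}\Bigr\}+O(b/c+c^4p).
\]
Finally, $\dim E=b\bigl(\binom{p_1}2+p_0p_1\bigr)\ge bp(p_1-1)/2=p\dim E_2/p_1$.
\end{proof}

\subsection{Merging Two Parts}

One tile can serve two row parts at once. In the next lemma, $\vb$ lists the dimensions of one or two column parts.

\begin{Lem}\label{l:merge}
Let $\cS_{kl}$, $k=1,2$, be supplies and let $h\ge0$ be an integer. Suppose that one of the following holds.

(a) The $\cS_{kl}$ fill $(a_1,a_2;\vb)$. For each $k$, the $\cS_{kl}$, each enlarged by $h$ tiles, fill $(a_k;\vb)$.

(b) For each $k$, the $\cS_{kl}$ fill $(a_k;\vb)$. The $\cS_{kl}$, each enlarged by $h$ patches, fill $(a_1,a_2;\vb)$.

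\noindent Then the supplies $\cS_{1l}+\cS_{2l}$, each enlarged by $h$ tiles, fill $(a_1+a_2;\vb)$.
\end{Lem}

\begin{proof}
Let $A=A_1\oplus A_2$. The target of $(a_1+a_2;\vb)$ is $E_1\oplus E_2\oplus E_{12}$, where $E_k$ is the target of $(a_k;\vb)$ and $E_{12}$ is that of $(a_1,a_2;\vb)$. Place $\cS_{kl}$ generically in $A_k\otimes B_l$, and place $h$ extra tiles generically in each $A\otimes B_l$, subject to a restriction in case (b). For $z$ in an extra tile, write $z=z_1+z_2$ with $z_k\in A_k\otimes B_l$.

In case (a), the $\cS_{kl}$ produce $E_{12}$. Modulo $E_{12}$, we have $z*v\equiv z_k*v$ for $v\in A_k\otimes B_{\bar l}$. For each fixed $k$, the extra tiles project to generic tiles in the spaces $A_k\otimes B_l$. By Remark \ref{r:gen}, we obtain $E_1$ and $E_2$.

In case (b), we require $x_i\in A_1$ and $x_j'\in A_2$ in each extra tile. Its two projections contain the patches $\spn(x_i\otimes y_j)$ and $\spn(x_j'\otimes y_i')$. These involve disjoint sets of defining vectors, so they are jointly generic. The $\cS_{kl}$ produce $E_1\oplus E_2$. Modulo this space, we have $z*v\equiv z_k*v$ for $v\in A_{3-k}\otimes B_{\bar l}$. Hence we obtain $E_{12}$.
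\end{proof}

We record the cost of a merge. Suppose that weights $D_{kl}$ are needed for the layouts $(a_k;\vb)$, and weights $D_{kl}+g$ for $(a_1,a_2;\vb)$. Choose $\cS_{kl}$ with weight at least $\min(D_{kl},D_{kl}+g)$ and exceeding this number by less than $\omega$. If $g<0$, use (a) with $h=\lceil -g/\omega\rceil$. If $g\ge0$, use (b) with $h=\lceil g/c^2\rceil$. In both cases, the total weight in column part $l$ is at most
\begin{equation}\label{e:cost}
D_{1l}+D_{2l}+g+\frac{\max(g,0)}{c}+3\omega .
\end{equation}

\section{Layouts with Two Column Parts}\label{s:two}

Put
\[
\theta=\frac1{\sqrt2},\qquad\gamma=1-\theta,\qquad\kappa=\frac\theta2,\qquad\lambda=20c^3 .
\]
Note that $(1-2\gamma)\theta=\gamma$. In the rest of the paper, logarithms have base $3/2$.

\subsection{Two Row Parts}

The number $\gamma$ is Shearer's threshold for a four-cycle. The first step of the next proof, which cuts this cycle into two paths, follows an idea of \cite{HLSZ19}. The rest of the proof avoids rounding dimensions to integers, since rounding would cost as much as the linear term in \eqref{e:main}.

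\begin{Thm}\label{t:four}
Let $\lambda\le a_1,a_2,b_1,b_2\le\nu$, with $a_1$ even. Any supplies $\cS_{kl}$ of weights $\gamma a_kb_l+O(\nu/c+c^6)$ fill $(a_1,a_2;b_1,b_2)$.
\end{Thm}

\begin{proof}
The target is $A_1\otimes A_2\otimes B_1\otimes B_2$, and $W_{kl}$ contributes its tensor product with the other two factors. Split $A_1=A'\oplus A''$ into halves. Place $\cS_{11}$ in $A'\otimes B_1$ and $\cS_{12}$ in $A''\otimes B_2$. We show that $\cS_{11},\cS_{21},\cS_{22}$ can produce $A'\otimes B_1\otimes A_2\otimes B_2$. Exchanging the column parts gives the same for $A''$, and Remark \ref{r:gen} then finishes the proof.

\textbf{Step 1: the spaces $W_{11}$ and $W_{22}$.} Let $(I,J,s)$ be one of the triples
\[
(B_1,\ A',\ (1-2\gamma)b_1),\qquad(A_2,\ B_2,\ \theta a_2).
\]
Put $d=c^2$, $e=c+1$, $t=\lfloor s\rfloor-e$ and $u=\lfloor d(s-t)/e\rfloor$. Then
\begin{equation}\label{e:frac}
d\le u<2d,\qquad s-e/d<t+ue/d\le s.
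\end{equation}
Decompose $I=I_0\oplus I_1\oplus X$, where $\dim I_0=t$ and $X=X_1\oplus\dots\oplus X_u$ is a sum of copies of $\R^e$. Choose generic subspaces $J_1,\dots,J_u\subseteq J$ of codimension $\lfloor\dim J/d\rfloor$. Then $J$ maps onto the direct sum of any $d$ of the quotients $J/J_i$. Let
\[
U=(I_1\otimes J)\oplus\bigoplus_i(X_i\otimes J_i),\qquad
Q=(I\otimes J)/U=(I_0\otimes J)\oplus\bigoplus_i\bigl(X_i\otimes (J/J_i)\bigr).
\]
Since $\dim I\ge\lambda$ and $\dim J\ge\lambda/2$, the space $U$ is a sum of $O(c^2)$ rectangles. By \eqref{e:frac},
\[
\dim U\le(\dim I-s)\dim J+O(\nu/c+c^3).
\]
The main term is $\gamma a_1b_1$ for the first triple and $\gamma a_2b_2$ for the second. By Lemma \ref{l:rect}, $\cS_{11}$ and $\cS_{22}$ can span the two spaces $U$.

\textbf{Step 2: the space $W_{21}$.} Use a tilde for the objects attached to the second triple. We need $W_{21}\subseteq I\otimes\tilde I$ such that $W_{21}\otimes J\otimes\tilde J$ maps onto $Q\otimes\tilde Q$. The space $Q\otimes \tilde Q$ has four summands, corresponding to $I_0\otimes\tilde I_0$, $X\otimes\tilde X$, $X\otimes\tilde I_0$ and $I_0\otimes\tilde X$. We obtain the first two by including the rectangles $I_0\otimes\tilde I_0$ and $X\otimes\tilde X$ in $W_{21}$.

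For $r\in[u]$, let $\Delta_r$ be the diagonal copy of $\R^e$ in $X_{r+1}\oplus\dots\oplus X_{r+d}$, with indices modulo $u$. The image of $\Delta_r\otimes J$ in $Q$ is $\bigoplus_{i=r+1}^{r+d}X_i\otimes (J/J_i)$. Choose generic subspaces $Y_1,\dots,Y_u\subseteq\tilde I_0$ of dimension $\lceil\tilde t/d\rceil>c$. Any $d$ of them span $\tilde I_0$, and each index $i$ lies in $d$ of the cyclic intervals. Hence the rectangles $\Delta_r\otimes Y_r$ give the third summand. The fourth is treated symmetrically.

We have used $O(c^2)$ rectangles. By \eqref{e:frac}, their total dimension is at most
\[
t\tilde t+\frac{ue}d\,\tilde t+\frac{\tilde ue}d\,t+O(c^6)\le s\tilde s+O(c^6)=\gamma a_2b_1+O(c^6).
\]
By Lemma \ref{l:rect}, $\cS_{21}$ can span their sum.
\end{proof}

\subsection{One Row Part}

With one row part, the target is $\Lambda^2A\otimes B_1\otimes B_2$. The spans $W_1,W_2$ of the two supplies contribute $(W_1\wedge A)\otimes B_2$ and $(W_2\wedge A)\otimes B_1$. The next theorem is useful when $a$ is much smaller than $b_1$ and $b_2$. It is the source of the linear term.

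\begin{Thm}\label{t:base}
Let $a,b_1,b_2\ge\lambda$. Supplies of tiles with weights $(\gamma a-\kappa)b_l+O(b_l/c+c^4a)$, $l=1,2$, fill $(a;b_1,b_2)$.
\end{Thm}

\begin{proof}
The number $\sqrt2$ has a continued fraction convergent with denominator between $c/3$ and $c$. Hence any $c$ consecutive multiples of $2\gamma=2-\sqrt2$ are $O(1/c)$-dense modulo $1$. Choose integers $j\in[2c,3c]$ and $t$ with
\begin{equation}\label{e:t}
t+2\gamma j=\gamma a-\kappa+O(1/c).
\end{equation}
Put $a'=a-j$ and $p=a'-t$. Then $p=\theta a'+z$, where $z=\gamma j+\kappa+O(1/c)$. Define
\begin{equation}\label{e:mu}
\begin{aligned}
\mu:=\frac1p\Bigl[\binom p2-\binom{t+1}2\Bigr]&=a'-\frac{a'(a'+1)}{2p}\\
&=\gamma a'-\theta+z+O(c^2/a)=\gamma a-\kappa+O(1/c).
\end{aligned}
\end{equation}
We use a supply $\cT_1$ of tiles in the first column part, and two supplies $\cT_2,\cT_3$ of tiles in the second. Their weights are $\mu b_1$, $tb_2$ and $2\gamma jb_2$, each increased by a sufficiently large multiple of $b_l/c+c^4a$. By \eqref{e:t} and \eqref{e:mu}, the totals are as stated. Write $A=A'\oplus Z$ with $\dim Z=j$. Place $\cT_1$ in $A'\otimes B_1$, $\cT_2$ in $A'\otimes B_2$, and $\cT_3$ in $Z\otimes B_2$. By Remark \ref{r:gen}, we may treat the three summands of $\Lambda^2A$ separately.

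\textbf{The summand $\Lambda^2A'$.} Choose $T\subset A_0\subset A'$ with dimensions $t$ and $2t+1$, and restrict $\cT_2$ to $A_0\otimes B_2$. We check two spanning conditions on these restricted placements.

First, by Lemma \ref{l:wedge} with $H=A_0$ and $H_0=0$, the supply $\cT_2$ can produce $\Lambda^2A_0\otimes B_1\otimes B_2$. Second, we must span modulo this space. By Lemma \ref{l:rect}, $\cT_2$ can span $T\otimes B_2$, which produces $(T\wedge A')\otimes B_1\otimes B_2$. The remaining quotient is $(\Lambda^2H/\Lambda^2H_0)\otimes B_1\otimes B_2$, where $H=A'/T$ and $H_0=A_0/T$ have dimensions $p$ and $t+1$. By Lemma \ref{l:wedge} and the definition of $\mu$, the supply $\cT_1$ can produce this quotient, after its vectors are lifted from $H$ to $A'$. By Remark \ref{r:gen}, one placement meets both conditions.

\textbf{The summand $Z\otimes A'$.} Write $A'=T_1\oplus T_2$ with $\dim T_1=\lfloor\mu\rfloor$. Then $\dim T_2=\theta a+O(c)$. Write $B_2=S\oplus Y$ with
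\[
\dim S=\lfloor tb_2/\dim T_2\rfloor=(1-2\gamma)b_2+O(b_2/c^2).
\]
Thus $\dim(Z\otimes Y)=2\gamma jb_2+O(b_2/c)$. By Lemma \ref{l:rect}, the supplies $\cT_1,\cT_2,\cT_3$ can span $T_1\otimes B_1$, $T_2\otimes S$ and $Z\otimes Y$, respectively. Together these produce $Z\otimes A'\otimes B_1\otimes B_2$.

\textbf{The summand $\Lambda^2Z$.} Since $2\gamma j>(j-1)/2$, Lemma \ref{l:wedge} applies to $\cT_3$ with $H=Z$ and $H_0=0$.
\end{proof}

We now remove the error $c^4a$ by repeated merging. We also allow some patches, as these will be needed in Section \ref{s:main}.

\begin{Thm}\label{t:cross}
There is an absolute constant $K_1$ with the following property. Let $b=\min(b_1,b_2)$, suppose that $\lambda\le a,b_1,b_2\le3b$, and put
\[
\Phi(a,b)=(b/c+c^6)\log a+c^7 .
\]
If each $\cS_l$ has at most $a$ patches and weight at least $\gamma ab_l-\kappa b+K_1\Phi(a,b)$, then $\cS_1,\cS_2$ fill $(a;b_1,b_2)$.
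\end{Thm}

\begin{proof}
We use induction on $a$. If $a<3\lambda$, discard the patches, whose weight is $O(c^5)$, and apply Theorem \ref{t:base}.

Let $a\ge3\lambda$. Write $a=a_1+a_2$ with $a_1$ even and $|a_1-a/2|\le1$. Then $\lambda\le a_k\le2a/3$. By induction, $(a_k;b_1,b_2)$ is filled by supplies with at most $a_k$ patches and weights at least
\[
D_{kl}=\gamma a_kb_l-\kappa b+\varepsilon,\qquad\varepsilon=K_1\Phi(2a/3,b).
\]
By Theorem \ref{t:four}, $(a_1,a_2;b_1,b_2)$ is filled by any supplies of weights at least $\gamma a_kb_l+\varepsilon'$, where $\varepsilon'=O(b/c+c^6)$. These weights equal $D_{kl}+g$ with $g=\kappa b+\varepsilon'-\varepsilon$. If $K_1$ is large, then $g\le\kappa b$.

Divide all the patches of $\cS_l$ between $\cS_{1l}$ and $\cS_{2l}$, giving at most $a_k$ to $\cS_{kl}$. Their weight in $\cS_{kl}$ is at most $c^2a_k<\min(D_{kl},D_{kl}+g)$. Add tiles until this minimum is reached, and apply Lemma \ref{l:merge}. By \eqref{e:cost}, the weight used in column part $l$ is at most
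\[
\gamma ab_l-\kappa b+\varepsilon+\varepsilon'+\kappa b/c+3\omega .
\]
Now $K_1\Phi(a,b)-\varepsilon=K_1(b/c+c^6)$, which is at least $\varepsilon'+\kappa b/c+3\omega$ for large $K_1$. So $\cS_l$ has enough tiles.
\end{proof}

\section{The Universal SOS Rank Bound to Second Order}\label{s:main}

A second round of merging fills the layout $(m;n)$.

\begin{Thm}\label{t:one}
There is an absolute constant $K_2$ with the following property. Suppose that $\lambda\le\min(m,n)\le(2c)^8$, and put
\[
\Psi(m,n)=\frac{(m+n)\log c}{c}+c^7\log(mn).
\]
Then tiles of total weight at least $\gamma mn-\kappa(m+n)+K_2\Psi(m,n)$ fill $(m;n)$.
\end{Thm}

\begin{proof}
We use induction on $m+n$. By transposition, we may assume $m\ge n$. If $m<3\lambda$, then tiles of weight $O(c^6)$ span all of $V$ by Lemma \ref{l:rect}, and the claim follows.

Let $m\ge3\lambda$. Write $m=m_1+m_2$ with $|m_1-m_2|\le1$. Then $\lambda\le m/3\le m_k\le2m/3$. By induction, $(m_k;n)$ is filled by tiles of weight at least
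\[
D_k=\gamma m_kn-\kappa(m_k+n)+\varepsilon,\qquad\varepsilon=K_2\Psi(2m/3,n).
\]
Apply the transpose of Theorem \ref{t:cross} with $a=n$ and $b_k=m_k$, noting that $\log n=O(\log c)$. It shows that $(m_1,m_2;n)$ is filled by supplies with at most $n$ patches each and weights at least
\[
\gamma m_kn-\kappa m_k+\varepsilon',\qquad\varepsilon'=O\Bigl(\frac{m\log c}{c}+c^7\Bigr).
\]
These weights equal $D_k+g$ with $g=\kappa n+\varepsilon'-\varepsilon$. If $K_2$ is large, then $g\le\kappa n$.

Apply Lemma \ref{l:merge} to supplies of tiles. In case (b), the number of added patches is $\lceil g/c^2\rceil\le n$, which is allowed. By \eqref{e:cost}, $(m;n)$ is filled by tiles of weight at most
\[
\gamma mn-\kappa(m+n)+\varepsilon+\varepsilon'+\kappa n/c+3\omega .
\]
Finally, $K_2\Psi(m,n)-\varepsilon=K_2\bigl(\frac{m\log c}{3c}+c^7\bigr)$, which is at least $\varepsilon'+\kappa n/c+3\omega$ for large $K_2$.
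\end{proof}

We can now prove the main theorem.

\begin{Thm}\label{t:main}
There is an absolute constant $C$ such that, for all $m\ge n\ge2$,
\[
\frac{(m+\frac12)(n+\frac12)}{\sqrt2}-Cmn^{-1/8}\log n\;\le\;\BSR(m,n)\;\le\;\frac{(m+\frac12)(n+\frac12)}{\sqrt2}.
\]
In particular, $\BSR(n,n)=n(n+1)/\sqrt2+O(n^{7/8}\log n)$.
\end{Thm}

\begin{proof}
We recall the proof of the upper bound \cite{Ba95,Pa98}. Let $P=\sum_{p=1}^rf_p^2$ with $r$ minimal. Suppose that $\sum_{p,q}s_{pq}f_pf_q=0$ for a nonzero symmetric matrix $S=(s_{pq})$. For some real $t$, the matrix $I_r+tS$ is positive semi-definite and singular, and it represents $P$ with fewer than $r$ squares. So the products $f_pf_q$, $p\le q$, are independent biquadratic forms. This gives $\binom{r+1}2\le\binom{m+1}2\binom{n+1}2$, and hence $r\le(m+\frac12)(n+\frac12)/\sqrt2$.

For bounded $n$, the lower bound is trivial once $C$ is large. Otherwise take $c=\lfloor n^{1/8}\rfloor$, so that $\lambda\le n\le(2c)^8$. Theorem \ref{t:one} and \eqref{e:goal} give
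\[
\BSR(m,n)\ge\theta mn+\kappa(m+n)-K_2\Psi(m,n)-\omega .
\]
Since $(\log m)/m\le(\log n)/n$, we have $c^7\log(mn)\le2n^{7/8}\log m\le2mn^{-1/8}\log n$. So $\Psi(m,n)+\omega=O(mn^{-1/8}\log n)$. Finally, $\theta mn+\kappa(m+n)=\theta(m+\frac12)(n+\frac12)-\theta/4$.
\end{proof}

\begin{remark}
A generic placement can be chosen rational. So for large $n$, the lower bound is achieved by a form with integer coefficients and a unique positive semi-definite Gram matrix. The theorem is informative only for large $n$, and it does not replace the results for $n\le4$ quoted in the introduction.
\end{remark}

Let $\operatorname{qp}(n)$ be the quadratic persistence of the Segre variety $\mathbb P^{n-1}\times\mathbb P^{n-1}$. This is the least number of its points such that the projection away from them lies on no quadric. It was shown in \cite{BSSV22} that $\BSR(n,n)\ge n^2-\operatorname{qp}(n)$. Equality holds for $n=2,3$.

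\begin{Cor}\label{c:qp}
We have $\BSR(n,n)-\bigl(n^2-\operatorname{qp}(n)\bigr)\ge(2\sqrt2-2)n-O(n^{7/8}\log n)$.
\end{Cor}

\begin{proof}
By \cite[Proposition 3.2]{BDZ26}, $\operatorname{qp}(n)$ is at least the smallest integer $k$ with $\binom n2^2\le(n-1)^2k-\binom k2$. Solving this quadratic inequality gives
\[
\operatorname{qp}(n)\ge(n-1)^2+\tfrac12-\sqrt{\tfrac12(n-1)^2(n-2)^2+\tfrac14}.
\]
Hence $n^2-\operatorname{qp}(n)\le\theta n^2+(2-3\theta)n+O(1)$. Now apply Theorem \ref{t:main}.
\end{proof}

\section{Concluding Remarks}

We have obtained the following results on the maximum SOS rank.
\begin{itemize}
\item The optimal replacement for the universal bound $mn-1$ is $(m+\frac12)(n+\frac12)/\sqrt2$, up to an error $o(m+n)$ as $\min(m,n)\to\infty$ (Theorem \ref{t:main}).
\item Forms with a unique positive semi-definite Gram matrix reach this value, up to the same error (Theorems \ref{t:crit} and \ref{t:one}).
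\item For $n\times n$ forms, the quadratic persistence bound falls short by an amount at least linear in $n$ (Corollary \ref{c:qp}).
\end{itemize}

\noindent\textbf{Open problems.}
\begin{enumerate}
\item Is $\BSR(n,n)=n(n+1)/\sqrt2+O(1)$? We have not tried to optimize the exponent $7/8$.
\item Is $\BSR(m,n)$ always attained by a form with a unique positive semi-definite Gram matrix?
\item Our forms depend on generic choices. Is there an explicit family of $n\times n$ forms with bounded integer coefficients and SOS rank $(1/\sqrt2-o(1))n^2$?
\end{enumerate}

\end{document}
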